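\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\setlist[enumerate]{label=\textup{(\roman*)}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{condition}{Condition}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\G}{\mathbb G}
\newcommand{\Q}{\mathcal Q}
\newcommand{\dd}{\mathrm d}
\newcommand{\pd}{\pi_{\mathrm{dia}}}
\newcommand{\ga}{\gamma_{\mathrm{ant}}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\eps}{\varepsilon}

\title{Exact Criteria for Diamond Transports in\\ Quadratic-Form Optimal Transport and Quadratic Assignment}
\author{Claude}
\date{Autonomous unpublished manuscript}

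\begin{document}
\maketitle

\begin{abstract}
The diamond transport of two radially symmetric laws matches the radii antimonotonically and draws the directions independently. Wang and Zhang gave sufficient conditions, on the real line, for it to solve a quadratic-form optimal transport (QOT) problem. Among all continuous costs $h(|x-x'|,|y-y'|)$ that make QOT convex, we characterize those for which it is optimal for every pair of radial marginals, in every dimension. For product costs no convexity assumption is needed: up to a common sign, both factors must be subharmonic and of negative type, and this suffices. We obtain the exact ranges of exponents for rectangular costs and for powers of the Euclidean distance. We also solve the quadratic assignment problem posed by Wang and Zhang. For every even size and all exponents $p,q\in[1,2]$ other than $p=q=2$, the two finite diamond permutations are the only minimizers. In the remaining case we describe all minimizers.

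\smallskip
\noindent\textbf{MSC classification 2020}: 49Q22; 62H05; 90C27
\end{abstract}

\section{Introduction}

Let $\mu$ and $\nu$ be radial laws on $\R^{d_1}$ and $\R^{d_2}$. Their \emph{diamond transport} $\pd$ couples the radii $|X|$ and $|Y|$ antimonotonically and gives $X$ and $Y$ independent uniform directions. For $\mu=\nu=\mathrm U[-1,1]$ it is the uniform law on the diamond $|x|+|y|=1$. We ask when it solves the quadratic-form optimal transport (QOT) problem
\begin{equation}\label{eq:qot}
 \text{minimize}\quad \Q_h(\pi):=\iint h(|x-x'|,|y-y'|)\,\dd\pi(x,y)\,\dd\pi(x',y')
 \quad\text{over }\pi\in\Pi(\mu,\nu),
\end{equation}
where $\Pi(\mu,\nu)$ is the set of couplings.

Wang and Zhang \cite{WZ1} introduced QOT and found the first costs solved by the diamond transport. The strongest results we know are in their subsequent paper \cite{WZ2}, which treats $d_1=d_2=1$. Its main criterion \cite[Theorem 2]{WZ2} gives optimality when the kernel is positive definite, $h$ is $C^2$ off the axes, and $\partial_r\partial_sh$ has a continuous extension that is nonnegative, coordinatewise nondecreasing and supermodular. Limiting arguments then cover a class of product costs, including $h(r,s)=r^ps^q$ for $p,q\in[1,2]$ \cite[Theorems 3 and 4]{WZ2}. These are sufficient conditions. The corresponding minimization over permutations, a quadratic assignment problem (QAP), is left open in \cite[Problem 1]{WZ2}.

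Our results are the following. Say that $h$ has the \emph{diamond property} if $\pd$ solves \eqref{eq:qot} for all compactly supported radial marginals.
\begin{itemize}
\item For a continuous cost that makes \eqref{eq:qot} convex, the diamond property is equivalent to a condition on three points (Theorem \ref{thm:main}). On the whole space this condition has an explicit form, and it gives optimality for unbounded marginals too. Convexity is itself necessary, up to the loss of one dimension (Theorem \ref{thm:whole}).
\item We classify all continuous product costs with the diamond property, without assuming convexity (Theorem \ref{thm:product}). For $r^ps^q$ with $p,q>0$, the exact range is $2-d_1\le p\le2$ and $2-d_2\le q\le2$. For the suitably signed power $\alpha\ne2$ of the Euclidean distance, it is $4-\min\{d_1,d_2\}\le\alpha\le4$ (Theorem \ref{thm:euclid}).
\item We solve \cite[Problem 1]{WZ2} for all values of its parameters, and for a larger class of costs (Theorem \ref{thm:qap}).
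\end{itemize}

These results go beyond Theorems 2 and 3 of \cite{WZ2}, which they contain, in three respects. First, the conditions are necessary as well as sufficient. Second, the dimensions are arbitrary. Third, already on the line, they require neither smoothness, nor positive definiteness, nor supermodularity of $\partial_r\partial_sh$ (Example \ref{ex:strict}).

We take two ideas from \cite{WZ1,WZ2}: the use of convexity to reduce optimality to a first variation, and the truncation of unbounded marginals. The new step in the continuous problem is to bound the first variation from below by a supermodular function that touches it on the diamond. The positivity identities for product kernels are those of distance covariance \cite{SRB,Lyons}, also used in \cite{WZ2}. In the discrete problem the first variation is not enough, because $\pd$ is not a permutation. There we write the quadratic term as a sum of squares over boxes and use congruences. Decomposing a matrix into interval blocks is a known tool for solvable QAPs \cite{Fogel,LS}, where it shows that the identity permutation is optimal.

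Section \ref{sec:setup} collects definitions. Sections \ref{sec:qot} and \ref{sec:qap} state the QOT and QAP results, which are proved in Sections \ref{sec:pfqot} and \ref{sec:pfqap}. Section \ref{sec:end} says what is left open.

\section{Setup and notation}\label{sec:setup}

Fix $d_1,d_2\ge1$ and unit vectors $e_i\in\R^{d_i}$. A law is \emph{radial} if all orthogonal maps preserve it; on $\R$ this is symmetry about zero. Let $\Theta_1,\Theta_2$ be independent and uniform on the two unit spheres. For a law $\gamma$ on $[0,\infty)^2$, let $\gamma^\circ$ be the law of $(A\Theta_1,B\Theta_2)$, where $(A,B)\sim\gamma$ is independent of $(\Theta_1,\Theta_2)$. For a coupling $\pi$, let $\gamma_\pi$ be the law of $(|X|,|Y|)$ under $\pi$.

A planar set is \emph{antimonotone} if $(r-r')(s-s')\le0$ for any two of its points $(r,s),(r',s')$. Two laws on $\R$ have exactly one coupling with antimonotone support. We write $\ga$ for this coupling of the radii, so that $\pd=\ga^\circ$. For a rectangle $E=[r,r']\times[s,s']$, put
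\[
 \square_Ek:=k(r',s')-k(r,s')-k(r',s)+k(r,s).
\]
The function $k$ is \emph{supermodular} if all these increments are nonnegative. The rearrangement inequality states that the antimonotone coupling of two compactly supported laws minimizes the integral of every continuous supermodular function \cite{PW}.

Fix $R_1,R_2\in(0,\infty]$, and let $\Omega=\{(x,y):|x|\le R_1,\ |y|\le R_2\}$. A \emph{cost} is a continuous real function $h$ on $[0,2R_1]\times[0,2R_2]$, with infinite endpoints omitted. It has the \emph{diamond property on $\Omega$} if $\pd$ solves \eqref{eq:qot} for all compactly supported radial $\mu,\nu$ with $(\mu\otimes\nu)(\Omega)=1$. When $\Omega$ is not mentioned, $R_1=R_2=\infty$.

A finite, compactly supported signed measure $\sigma$ is \emph{balanced} if both its marginals vanish. We define $\Q_h(\sigma)$ by the integral in \eqref{eq:qot}, and write $\widehat\sigma$ for the Fourier transform. In the terminology of Guella \cite{Guella}, $h$ is \emph{positive definite independent} (PDI) on $\Omega$ if $\Q_h(\sigma)\ge0$ for every balanced $\sigma$ on $\Omega$. This says exactly that $\Q_h$ is convex on the couplings of each pair of compactly supported marginals. Finitely supported $\sigma$ suffice, since discretizing the two coordinates separately preserves balance.

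A cost is \emph{normalized} if $h(r,0)=h(0,s)=0$ for all $r,s$. Passing to $h(r,s)-h(r,0)-h(0,s)+h(0,0)$ normalizes $h$ and affects neither the diamond property nor $\Q_h(\sigma)$ for balanced $\sigma$.

A continuous $\psi$ with $\psi(0)=0$ is of \emph{negative type} on $\R^d$ if $\sum_{i,j}\theta_i\theta_j\psi(|x_i-x_j|)\le0$ whenever $x_i\in\R^d$ and $\sum_i\theta_i=0$. Then $\psi(|\cdot|)^{1/2}$ is subadditive, and $\psi(|x|)+\psi(|x'|)-\psi(|x-x'|)$ is a positive definite kernel \cite[Chapter 3]{BCR}. A continuous function on $\R^d$ is \emph{subharmonic} if its value at each point is at most its mean over every sufficiently small sphere about that point. Its spherical means about any point are then nondecreasing in the radius \cite[Chapter 3]{AG}. On $\R$, subharmonic means convex.

\section{The diamond property in QOT}\label{sec:qot}

\subsection{An exact criterion}

For $a,r\in[0,R_1]$ and $b,s\in[0,R_2]$, define
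\[
 k_{a,b}(r,s):=\E\,h\bigl(|ae_1-r\Theta_1|,\,|be_2-s\Theta_2|\bigr).
\]

\begin{condition}\label{cond}
For every $(a,b)\in[0,R_1]\times[0,R_2]$, we have $\square_Ek_{a,b}\ge0$ for each rectangle $E\subseteq[0,R_1]\times[0,R_2]$ that contains $(a,b)$, or lies in $\{r\le a,\ s\ge b\}$, or lies in $\{r\ge a,\ s\le b\}$.
\end{condition}

A nondegenerate rectangle $[r,r']\times[s,s']$ is of one of these kinds exactly when the three points $(a,b)$, $(r,s')$, $(r',s)$ form an antimonotone set. Normalizing $h$ does not change $\square_Ek_{a,b}$.

\begin{theorem}\label{thm:main}
For a cost $h$ that is PDI on $\Omega$, the following are equivalent.
\begin{enumerate}
\item $h$ has the diamond property on $\Omega$.
\item Condition \ref{cond} holds.
\item For all compactly supported radial $\mu,\nu$ with $(\mu\otimes\nu)(\Omega)=1$ and all $\pi\in\Pi(\mu,\nu)$,
\[
 \Q_h(\pi)\ge\Q_h(\pd)+\Q_h(\pi-\pd).
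\]
\end{enumerate}
The implications \textup{(i)}$\Rightarrow$\textup{(ii)}$\Rightarrow$\textup{(iii)} hold for every cost, PDI or not.
\end{theorem}

\begin{remark}
Under the hypotheses of \cite[Theorem 2]{WZ2}, the kernel is positive definite, hence PDI. The computation in the proof of \cite[Lemma 2]{WZ2} shows that each $k_{a,b}$ is then supermodular everywhere, so Condition \ref{cond} holds. Item (iii) therefore contains that theorem, including its uniqueness statement.
\end{remark}

On the whole space, Condition \ref{cond} reduces to two requirements.
\begin{itemize}
\item[(A)] For $s\le s'$, the function $x\mapsto h(|x|,s')-h(|x|,s)$ is subharmonic on $\R^{d_1}$. For $r\le r'$, the function $y\mapsto h(r',|y|)-h(r,|y|)$ is subharmonic on $\R^{d_2}$.
\item[(B)] $\square_{[r,a]\times[s,b]}\,k_{a,b}\ge0$ whenever $0\le r\le a$ and $0\le s\le b$.
\end{itemize}
When $d_1=d_2=1$ and $h$ is normalized, substitute $u,u'=a\pm r$ and $v,v'=b\pm s$. Then (B) says that $u\mapsto h(u,v+v')-h(u,v)-h(u,v')$ is superadditive for all $v,v'\ge0$.

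\begin{theorem}\label{thm:whole}
Let $h$ be a normalized cost on $[0,\infty)^2$.
\begin{enumerate}
\item Condition \ref{cond} holds if and only if \textup{(A)} and \textup{(B)} hold. In that case $h$ is nonnegative and nondecreasing in each variable.
\item Suppose that \textup{(A)} and \textup{(B)} hold and that $h$ is PDI. Let $\Lambda$ be a positive measure, possibly zero, such that $\Q_h(\sigma)\ge\int|\widehat\sigma|^2\,\dd\Lambda$ for all balanced $\sigma$. Then, for all radial $\mu,\nu$ and all $\pi\in\Pi(\mu,\nu)$,
\[
 \Q_h(\pi)\ge\Q_h(\pd)+\int|\widehat\pi-\widehat\pi_{\mathrm{dia}}|^2\,\dd\Lambda\qquad\text{in }[0,\infty].
\]
Thus $\pd$ is a minimizer. It is the only one if its cost is finite and $\Lambda$ has full support.
\item Suppose that $h$ has the diamond property. Then $h(\cdot,s)$ is of negative type on $\R^{d_1}$ for every $s$. If $d_2\ge2$, then $h$ is PDI on $\R^{d_1}\times\R^{d_2-1}$. The same holds with the coordinates exchanged.
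\end{enumerate}
Consequently, $h$ has the diamond property in all dimensions if and only if, in all dimensions, it is PDI and satisfies \textup{(A)} and \textup{(B)}.
\end{theorem}

\begin{example}\label{ex:strict}
For $d_1=d_2=1$, the cost
\[
 h(r,s)=\tfrac14r^2s^2+r^2s+rs^2+\tfrac{11}{10}(1-\cos r)(1-\cos s)
\]
has the diamond property, although $\partial_r\partial_sh$ is not supermodular.
\end{example}

\subsection{Product costs and powers of the distance}

The next two classifications do not assume convexity.

\begin{theorem}\label{thm:product}
Let $h(r,s)=\psi_1(r)\psi_2(s)$, where each $\psi_i$ is continuous on $[0,\infty)$, vanishes at $0$, and is not identically zero.
\begin{enumerate}
\item The cost $h$ has the diamond property if and only if, after changing the signs of both factors if necessary, $\psi_i(|\cdot|)$ is subharmonic on $\R^{d_i}$ and $\psi_i$ is of negative type on $\R^{d_i}$, for $i=1,2$. In that case $\pd$ is a minimizer for all radial marginals.
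\item Suppose further that $\psi_i(|x|)=\int(1-\cos(\xi\cdot x))\,\Lambda_i(\dd\xi)$ for symmetric $\sigma$-finite measures $\Lambda_i$ of full support. If $\mu,\nu$ are radial and $\int\psi_1(|x|)\,\dd\mu+\int\psi_2(|y|)\,\dd\nu<\infty$, then $\pd$ has finite cost and is the only minimizer.
\item For $p,q>0$, the cost $r^ps^q$ has the diamond property if and only if
\[
 2-d_1\le p\le2\qquad\text{and}\qquad2-d_2\le q\le2.
\]
If also $p,q<2$, then \textup{(ii)} applies.
\end{enumerate}
\end{theorem}

On the line, (i) shows that the hypotheses of \cite[Theorem 3(i)]{WZ2} become necessary, up to sign, once smoothness is deleted. When $d_1,d_2\ge2$, all exponents in $(0,2]$ are allowed.

\begin{theorem}\label{thm:euclid}
For $\alpha>0$ with $\alpha\neq2$, the cost $h_\alpha(r,s)=(r^2+s^2)^{\alpha/2}/(\alpha-2)$ has the diamond property if and only if
\[
 4-\min\{d_1,d_2\}\le\alpha\le4.
\]
If also $\alpha<4$, the minimizer is unique for all compactly supported radial marginals.
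\end{theorem}

For example, let $Z,Z'$ be independent with law $\pi$. In the plane, with $\alpha>2$, the diamond transport always minimizes $\E|Z-Z'|^\alpha$ exactly when $3\le\alpha\le4$. It always maximizes the mean distance $\E|Z-Z'|$ exactly when $d_1,d_2\ge3$.

\subsection{The role of symmetry}

For arbitrary laws on $\R$, the diamond transport is defined in \cite{WZ1} by applying the two quantile functions to the uniform law on $|u-\frac12|+|v-\frac12|=\frac12$. By \cite[Theorem 11]{WZ1}, it is optimal for $h=rs$ without any symmetry. No essentially different cost has this feature.

\begin{proposition}\label{prop:sym}
Let $d_1=d_2=1$ and let $h$ be a normalized cost on $[0,\infty)^2$. If the diamond transport is optimal for all finitely supported marginals, then $h(r,s)=c\,rs$ for some $c\ge0$.
\end{proposition}

\section{Diamond permutations in QAP}\label{sec:qap}

Fix $m\ge1$, and put $a_j=j-\frac12$ and $b_j=m-a_j$ for $1\le j\le m$. After centering, $\{1,\dots,2m\}$ becomes $\G=\{\pm a_1,\dots,\pm a_m\}$. We consider the problem
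\begin{equation}\label{eq:qap}
 \text{minimize}\quad\sum_{x,x'\in\G}\psi_1(|x-x'|)\,\psi_2(|\omega(x)-\omega(x')|)
 \quad\text{over permutations $\omega$ of $\G$.}
\end{equation}
The permutations whose graphs lie on the diamond $|x|+|y|=m$ are
\[
 \omega_\eps(\pm a_j)=\pm\eps_jb_j,\qquad \eps\in\{-1,1\}^m.
\]
The two \emph{finite diamond permutations} of \cite{WZ2} are those with alternating signs, $\eps_{j+1}=-\eps_j$. For $\psi_1=r^p$, $\psi_2=r^q$ and $1<p,q\le2$, \cite[Problem 1]{WZ2} asks for all minimizers, and for the triples $(m,p,q)$ at which these two are the only ones.

Let $\mathcal B$ be the class of nonzero functions
\[
 \psi(r)=\beta_1r+\beta_2r^2+\int_{(0,\infty)}(e^{-\ell r}-1+\ell r)\,\rho(\dd\ell),
\]
where $\beta_1,\beta_2\ge0$ and $\rho$ is a positive measure with $\int\min\{\ell,\ell^2\}\,\rho(\dd\ell)<\infty$. It contains $r^p$ for $1\le p\le2$; for $1<p<2$, take $\rho(\dd\ell)$ proportional to $\ell^{-1-p}\,\dd\ell$.

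\begin{theorem}\label{thm:qap}
Let $m\ge1$ and $\psi_1,\psi_2\in\mathcal B$.
\begin{enumerate}
\item Unless both $\psi_i$ are multiples of $r^2$, the minimizers of \eqref{eq:qap} are exactly the two finite diamond permutations.
\item If both are multiples of $r^2$, the minimizers are exactly the $\omega_\eps$ with
\begin{equation}\label{eq:partition}
 \Bigl|\sum_{j=1}^m\eps_j(2j-1)(2m-2j+1)\Bigr|\le1.
\end{equation}
They include the two finite diamond permutations, and there are no others if and only if $m\in\{1,2,3,5,7,9\}$.
\end{enumerate}
\end{theorem}

\section{Proofs of the QOT results}\label{sec:pfqot}

\subsection{The criterion}

The distance $|ae_1-r\Theta_1|$ is symmetric in $a$ and $r$, and likewise in the second coordinate. By rotation invariance,
\[
 \int h(|x-x'|,|y-y'|)\,\dd\gamma^\circ(x',y')=\int k_{a,b}(|x|,|y|)\,\dd\gamma(a,b).
\]
Expanding the quadratic form at $\gamma^\circ$ gives, for compactly supported laws,
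\begin{equation}\label{eq:expand}
 \Q_h(\pi)=\Q_h(\gamma^\circ)+\Q_h(\pi-\gamma^\circ)
 +2\int\Bigl(\int k_{a,b}\,\dd(\gamma_\pi-\gamma)\Bigr)\dd\gamma(a,b).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(i)$\Rightarrow$(ii). Take $(a,b)$ and a nondegenerate $E=[r,r']\times[s,s']$ as in Condition \ref{cond}. For $0<\eta<1/2$, put
\[
 \gamma=(1-2\eta)\delta_{(a,b)}+\eta\delta_{(r,s')}+\eta\delta_{(r',s)},\qquad
 \tau=\delta_{(r,s)}+\delta_{(r',s')}-\delta_{(r,s')}-\delta_{(r',s)}.
\]
The support of $\gamma$ is antimonotone, so $\gamma^\circ$ is the diamond transport of its marginals. For $0<t\le\eta$, the law $\pi=(\gamma+t\tau)^\circ$ has the same marginals. By (i) and \eqref{eq:expand},
\[
 0\le2t\int\square_Ek_{a',b'}\,\dd\gamma(a',b')+O(t^2).
\]
Divide by $t$, let $t\downarrow0$, and then let $\eta\downarrow0$. This gives $\square_Ek_{a,b}\ge0$.

(ii)$\Rightarrow$(iii). Fix $(a,b)\in\operatorname{supp}\ga$, and define
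\[
 k(r,s)=k_{a,b}(r,s)-k_{a,b}(r,b)-k_{a,b}(a,s)+k_{a,b}(a,b),\qquad
 \underline k=k\,\mathbf 1_{\{(r-a)(s-b)\le0\}}.
\]
The lines $r=a$ and $s=b$ divide the domain into four closed quadrants. Since $k$ vanishes on these lines, $\underline k$ is continuous. It is zero on two quadrants and, by Condition \ref{cond}, supermodular on the other two. Rectangle increments add when a rectangle is cut along the two lines, so $\underline k$ is supermodular everywhere.

If $(r-a)(s-b)>0$, then $k(r,s)$ is the increment of $k_{a,b}$ over a rectangle with corner $(a,b)$, and is nonnegative. Hence $k\ge\underline k$. Equality holds on $\operatorname{supp}\ga$, because this set is antimonotone and contains $(a,b)$. The rearrangement inequality yields
\[
 \int k\,\dd\gamma_\pi\ge\int\underline k\,\dd\gamma_\pi\ge\int\underline k\,\dd\ga=\int k\,\dd\ga .
\]
As $\gamma_\pi$ and $\ga$ have the same marginals, $\int k_{a,b}\,\dd(\gamma_\pi-\ga)\ge0$. Now use \eqref{eq:expand} with $\gamma=\ga$.

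(iii)$\Rightarrow$(i). The measure $\pi-\pd$ is balanced, and $h$ is PDI.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:whole}]
(i) Assume Condition \ref{cond}, of which (B) is a special case. Since $k_{0,0}=h$, the rectangle $[0,r]\times[0,s]$ gives $h\ge0$. For $s<s'$, put $f(x)=h(|x|,s')-h(|x|,s)$. If $0<r\le a$, then
\[
 0\le\square_{[0,r]\times[s,s']}\,k_{a,0}=\E f(ae_1-r\Theta_1)-f(ae_1).
\]
So $f$ satisfies the local sub-mean inequality at every $x\ne0$. With the coordinates exchanged, the same argument applies to $y\mapsto h(r,|y|)-h(0,|y|)=h(r,|y|)$ at every $y\neq0$. This function also satisfies the inequality at $0$, because $h\ge0$. It is therefore subharmonic, and its spherical means about $0$, which are $h(r,\cdot)$, are nondecreasing. Thus $f\ge0=f(0)$, and $f$ is subharmonic on all of $\R^{d_1}$. By symmetry we obtain (A) and the monotonicity of $h$ in both variables.

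Conversely, assume (A) and (B). Let $E=[r,r']\times[s,s']$ with $s\ge b$. Then $S:=|be_2-s\Theta_2|$ is at most $S':=|be_2-s'\Theta_2|$. Given $\Theta_2$, the function $h(|\cdot|,S')-h(|\cdot|,S)$ is subharmonic. Its mean over the sphere of radius $r'$ about $ae_1$ is thus at least its mean at radius $r$. Averaging over $\Theta_2$ gives $\square_Ek_{a,b}\ge0$. The same holds if $r\ge a$. Every rectangle in Condition \ref{cond} splits into rectangles of these two kinds and at most one rectangle covered by (B).

(ii) Project each coordinate onto the centered ball of radius $n$, and let $\pi^n$ and $\pd^n$ be the images of $\pi$ and $\pd$. The projection preserves directions and acts monotonically on radii. So $\pd^n$ is the diamond transport of the marginals of $\pi^n$. The projection is $1$-Lipschitz and $h$ is nondecreasing, so Theorem \ref{thm:main} gives
\[
 \Q_h(\pi)\ge\Q_h(\pi^n)\ge\Q_h(\pd^n)+\int|\widehat{\pi^n}-\widehat{\pd^n}|^2\,\dd\Lambda .
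\]
Write $\Q_h(\pd^n)$ as an integral against $\pd\otimes\pd$, and apply Fatou's lemma to both terms. This proves the inequality. If the minimum is finite and $\Lambda$ has full support, then for any minimizer $\pi$ the continuous function $\widehat\pi-\widehat\pi_{\mathrm{dia}}$ vanishes identically.

(iii) Let $\sigma=\sum_{i,j}\sigma_{ij}\delta_{x_i}\otimes\delta_{y_j}$, where $(\sigma_{ij})$ is a finite matrix with zero row and column sums and all $|y_j|$ equal some $b>0$. Let $\mu$ be uniform on a centered ball containing the $x_i$, and let $\nu$ be uniform on $\{|y|=b\}$. Then $\pd=\mu\otimes\nu$, and $\gamma_\pi=\ga$ for every coupling $\pi$.

Let $\mu_i,\nu_j$ be the laws $\mu,\nu$ conditioned on the $\eta$-neighborhoods of $x_i,y_j$. The measure $\sigma_\eta=\sum\sigma_{ij}\mu_i\otimes\nu_j$ is balanced and has a bounded density with respect to $\pd$. So $\pd+t\sigma_\eta$ is a coupling for small $t>0$, and \eqref{eq:expand} gives $t^2\Q_h(\sigma_\eta)\ge0$. Letting $\eta\downarrow0$ proves $\Q_h(\sigma)\ge0$.

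Take $\sigma=\theta\otimes(\delta_y-\delta_{-y})$, with $|y|=s/2$ and $\theta$ finitely supported of total mass zero. Then $0\le\Q_h(\sigma)=-2\iint h(|x-x'|,s)\,\dd\theta\,\dd\theta$, so $h(\cdot,s)$ is of negative type. Next, move a finitely supported balanced measure on $\R^{d_1}\times\R^{d_2-1}$ by the map $y\mapsto(y,\sqrt{b^2-|y|^2})$. The image has nonnegative energy, and the distances converge to the original ones as $b\to\infty$. This proves the PDI property.

The last assertion follows from (i), (iii) and Theorem \ref{thm:main}.
\end{proof}

\subsection{The classifications}

\begin{lemma}\label{lem:tensor}
If $\psi_i$ is of negative type on $\R^{d_i}$ for $i=1,2$, then $h(r,s)=\psi_1(r)\psi_2(s)$ is PDI. If the $\psi_i$ have cosine representations as in Theorem \ref{thm:product}\textup{(ii)}, then $\Q_h(\sigma)=\int|\widehat\sigma|^2\,\dd(\Lambda_1\otimes\Lambda_2)$ for all balanced $\sigma$.
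\end{lemma}

\begin{proof}
A function that omits one of the variables $x,y,x',y'$ integrates to zero against $\sigma\otimes\sigma$. Thus $\Q_h(\sigma)=\iint K_1(x,x')K_2(y,y')\,\dd\sigma\,\dd\sigma$, where $K_i(z,z')=\psi_i(|z|)+\psi_i(|z'|)-\psi_i(|z-z'|)$. This is nonnegative by the Schur product theorem. For the same reason, the kernel $(1-\cos(\xi\cdot(x-x')))(1-\cos(\zeta\cdot(y-y')))$ has energy $\frac12(|\widehat\sigma(\xi,\zeta)|^2+|\widehat\sigma(\xi,-\zeta)|^2)$. Integrate against $\Lambda_1\otimes\Lambda_2$ and use the symmetry of $\Lambda_2$. Fubini's theorem applies because $\sigma$ has compact support.
\end{proof}

\begin{proof}[Proof of Example \ref{ex:strict}]
The functions $r$, $r^2$ and $1-\cos r$ are of negative type on $\R$, so $h$ is PDI by Lemma \ref{lem:tensor}. The function
\[
 W=\partial_r\partial_sh=rs+2r+2s+\tfrac{11}{10}\sin r\sin s
\]
vanishes at the origin and increases in each variable, which gives (A). For $u,u',v,v'>0$, the superadditivity in (B) reads $uu'vv'\bigl(1+\frac{11}{10}\tau(u,u')\tau(v,v')\bigr)\ge0$, where
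\[
 \tau(u,u')=\cos\Bigl(\frac{u+u'}2\Bigr)\frac{\sin(u/2)}{u/2}\,\frac{\sin(u'/2)}{u'/2}.
\]
If $u,u'\le\pi/2$, then $0\le\tau\le1$. Otherwise $|\tau|\le\sin(\pi/4)/(\pi/4)<10/11$. So (B) holds. Finally, $\partial_r\partial_sW=-1/10$ at $(\pi,2\pi)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:product}]
(i) The diamond property implies Condition \ref{cond}, hence (A) and $h\ge0$. After a common change of sign, $\psi_1,\psi_2\ge0$. Choose $s$ with $\psi_2(s)>0$. Then $h(|\cdot|,s)$ is subharmonic by (A), and $h(\cdot,s)$ is of negative type by Theorem \ref{thm:whole}(iii). So $\psi_1$ has both properties, and likewise $\psi_2$.

Conversely, subharmonicity makes $k_{a,b}$ the product of a nondecreasing function of $r$ and a nondecreasing function of $s$. It is thus supermodular. Lemma \ref{lem:tensor} and Theorem \ref{thm:whole} give optimality for all radial marginals.

(ii) We have $\psi_i(|z-z'|)\le2\psi_i(|z|)+2\psi_i(|z'|)$. Under $\pd$, the variables $\psi_1(|X|)$ and $\psi_2(|Y|)$ are antimonotone, so the mean of their product is at most the product of their means. Hence $\Q_h(\pd)\le16\,\E\psi_1(|X|)\,\E\psi_2(|Y|)<\infty$. Apply Theorem \ref{thm:whole}(ii) with $\Lambda=\Lambda_1\otimes\Lambda_2$.

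(iii) Off the origin of $\R^d$, $\Delta|x|^p=p(p+d-2)|x|^{p-2}$, and the origin is a minimum. So $|x|^p$ is subharmonic exactly when $p\ge2-d$. It is of negative type exactly when $p\le2$. For $p<2$ it has a cosine representation with density proportional to $|\xi|^{-d-p}$ \cite[Lemma 1]{SRB}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:euclid}]
Put $F(T)=T^{\alpha/2}/(\alpha-2)$ and $\kappa=2-\alpha/2$, so that $F''(T)=\frac\alpha4T^{-\kappa}>0$. Let $h$ be the normalization of $h_\alpha$.

Assume the diamond property. By (A), $x\mapsto\partial_sh(|x|,1)=2F'(|x|^2+1)-2F'(1)$ is subharmonic. Its Laplacian is $4F''(T)(d_1-2\kappa|x|^2/T)$, with $T=|x|^2+1$. Letting $|x|\to\infty$ gives $d_1\ge2\kappa=4-\alpha$, and similarly $d_2\ge4-\alpha$. By Theorem \ref{thm:whole}(iii), $h(\cdot,1)$ is of negative type, so $h(r,1)=O(r^2)$ as $r\to\infty$. For $\alpha>2$ it grows like $r^{\alpha-2}$, so $\alpha\le4$.

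Conversely, let $\alpha$ be in the stated range. If $\alpha=4$, then $h=r^2s^2$ and Theorem \ref{thm:product} applies. Otherwise $0<\kappa<2$, and
\[
 h(r,s)=\int_0^{r^2}\!\!\int_0^{s^2}F''(u+v)\,\dd v\,\dd u
 =\frac{\alpha}{4\Gamma(\kappa)}\int_0^\infty(1-e^{-\ell r^2})(1-e^{-\ell s^2})\,\ell^{\kappa-3}\,\dd\ell .
\]
Lemma \ref{lem:tensor}, with Gaussian $\Lambda_i$, gives $\Q_h(\sigma)>0$ for every nonzero balanced $\sigma$.

To check Condition \ref{cond}, let $\eta>0$, $T=\eta+|x|^2+|y|^2$ and $H(x,y)=F(T)$. With $u=|x|^2/T$ and $v=|y|^2/T$,
\begin{align*}
 \Delta_x\Delta_yH&=16|x|^2|y|^2F''''(T)+8(d_2|x|^2+d_1|y|^2)F'''(T)+4d_1d_2F''(T)\\
 &=4F''(T)\bigl[(d_1-2\kappa u)(d_2-2\kappa v)+4\kappa uv\bigr]\ge0 .
\end{align*}
By the divergence theorem, $\partial_r\partial_s\E H(ae_1-r\Theta_1,be_2-s\Theta_2)$ equals $rs/(d_1d_2)$ times the mean of $\Delta_x\Delta_yH$ over the product of the balls of radii $r,s$ about $ae_1,be_2$. It is therefore nonnegative. Letting $\eta\downarrow0$ shows that every $k_{a,b}$ is supermodular. Theorem \ref{thm:main}(iii) gives optimality and uniqueness.
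\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sym}]
Fix $s,u,u'>0$ and put $g=h(\cdot,s)$. Let $\mu$ have support $\{0,u,u+u'\}$, with an atom $x_0$ such that $\mu((-\infty,x_0))<\frac12<\mu((-\infty,x_0])$. Let $\nu=(1-\eta)\delta_0+\eta\delta_s$, with $\eta$ small. For each atom $x$ of $\mu$, exactly one coupling has $X=x$ on $\{Y=s\}$, and its cost is $2\eta\int g(|x-x'|)\,\mu(\dd x')$. The diamond transport is the one with $x=x_0$. So $x_0$ minimizes this integral among the three atoms.

Let the masses of $\mu$ tend to $(\frac12,0,\frac12)$, once with $x_0=0$ and once with $x_0=u$. The two resulting inequalities give $g(u+u')=g(u)+g(u')$. By continuity, $h$ is linear in $r$, and by symmetry in $s$. Thus $h=c\,rs$. For uniform marginals on $\{-1,1\}$, the diamond transport costs $c$ and the coupling $X=Y$ costs $2c$. Hence $c\ge0$.
\end{proof}

\section{Proof of the QAP result}\label{sec:pfqap}

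\subsection{Two decompositions}

We use the conventions $0^0=1$ and $\sgn0=0$. For $n\in\Z$, define $\phi_1(n)=2n^2$ and
\[
 \phi_t(n)=\vartheta^{-2}\bigl(t^{|n|}-1+2\vartheta|n|\bigr),\qquad\vartheta=\frac{1-t}{1+t},\quad0\le t<1.
\]
For all $t\in[0,1]$, direct computation gives
\begin{equation}\label{eq:second}
 g_t(n):=\phi_t(n+1)-2\phi_t(n)+\phi_t(n-1)=t^{|n-1|}+2t^{|n|}+t^{|n+1|}.
\end{equation}

\begin{lemma}\label{lem:mix}
For $\psi\in\mathcal B$, there are a constant $c$ and a finite nonzero positive measure $\lambda$ on $[0,1]$ such that $\psi(n)=c+\int\phi_t(n)\,\lambda(\dd t)$ for all integers $n\ge1$. Moreover, $\lambda([0,1))>0$ unless $\psi$ is a multiple of $r^2$.
\end{lemma}

\begin{proof}
For $n\ge1$ we have $n=\frac12\phi_0(n)+\frac12$ and $n^2=\frac12\phi_1(n)$. For $t=e^{-\ell}$ we have $\vartheta=\tanh(\ell/2)$ and
\[
 e^{-\ell n}-1+\ell n=\vartheta^2\phi_t(n)+(\ell-2\vartheta)n .
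\]
Both coefficients are positive and $O(\min\{\ell,\ell^2\})$. Integrate against $\rho$.
\end{proof}

For $f:\G\to\R$, write $f(I)=\sum_{x\in I}f(x)$ and
\[
 \|f\|_t^2=\sum_{x,x'\in\G}t^{|x-x'|}f(x)f(x').
\]
A \emph{one-sided interval} is a nonempty set of consecutive points of $\G$ of the same sign. A \emph{centered interval} is a set $C_u=\{x\in\G:|x|<u\}$ with $u\in\{1,\dots,m\}$. Below, $I$ and $J$ range over intervals of these two kinds.

\begin{lemma}\label{lem:interval}
For $t\in[0,1]$, there are weights $w_t(I)\ge0$ and a positive semidefinite form $Z_t$ vanishing on even functions such that
\[
 \|f\|_t^2=\sum_Iw_t(I)f(I)^2+Z_t(f).
\]
Here $w_t(C_u)=t^u(1-t)$ for $u<m$, and $w_t(C_m)=t^m$. If $t<1$, every singleton has positive weight.
\end{lemma}

\begin{proof}
We have $\|f\|_0^2=\sum_xf(x)^2$ and $\|f\|_1^2=f(C_m)^2$, so let $0<t<1$. For a sequence $\alpha=(\alpha_1,\dots,\alpha_m)$, put $\alpha_0=0$. With the stated values of $w_t(C_u)$, telescoping gives, for $z\in\R^m$,
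\begin{equation}\label{eq:green}
 B_\alpha(z):=\sum_{i,j=1}^m\alpha_{\min(i,j)}t^{\max(i,j)}z_iz_j
 =\sum_{1\le l\le u\le m}(\alpha_l-\alpha_{l-1})\,w_t(C_u)\,(z_l+\dots+z_u)^2 .
\end{equation}
Let $f_i^\pm=f(\pm a_i)$, $\alpha_i=t^{-i}+t^{i-1}-2$ and $\beta_i=1-t^{i-1}$. Then
\[
 \|f\|_t^2=B_\alpha(f^+)+B_\alpha(f^-)+B_{(1,\dots,1)}(f^++f^-)+B_\beta(f^+-f^-).
\]
Indeed, on both sides the matrix entries are $t^{|i-j|}$ for equal signs and $t^{i+j-1}$ for opposite signs. We have $\alpha_1=t^{-1}-1>0$ and $\alpha_{i+1}-\alpha_i=(1-t)(t^{-i-1}-t^{i-1})>0$. By \eqref{eq:green}, the first two terms give all one-sided intervals positive weights. The third term gives the centered intervals. The last term is $Z_t(f)$; it is nonnegative because $\beta$ is nonnegative and nondecreasing.
\end{proof}

\subsection{Proof of Theorem \ref{thm:qap}}

Identify a permutation with the indicator $P:\G^2\to\{0,1\}$ of its graph. Write $P_\eps$ for the indicator of $\omega_\eps$, and $P_*$ for that of one finite diamond permutation. For $t_1,t_2\in[0,1]$, put
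\[
 Q(P)=\sum_{x,y,x',y'}\phi_{t_1}(x-x')\,\phi_{t_2}(y-y')\,P(x,y)P(x',y').
\]
Distinct points of a permutation differ in both coordinates, and diagonal terms vanish. So Lemma \ref{lem:mix} shows that the objective in \eqref{eq:qap} is $\iint Q(P)\,\lambda_1(\dd t_1)\lambda_2(\dd t_2)$ plus a constant independent of $P$. For (i), it suffices to prove that the finite diamond permutations minimize $Q$ for all $(t_1,t_2)$, and are the only minimizers when $(t_1,t_2)\ne(1,1)$. Part (ii) is the case $t_1=t_2=1$.

Fix $t_1,t_2$ and $P$. Call $u\in\{0,\dots,m\}$ \emph{good} if
\[
 |x|<u\iff|y|>m-u\qquad\text{for every point $(x,y)$ of $P$},
\]
and \emph{bad} otherwise. The values $0$ and $m$ are good. Let $L$ be the number of bad values. Then $L=0$ exactly when $P=P_\eps$ for some $\eps$.

Let $P_0$ equal $1/2$ at the $4m$ points $(\pm a_j,\pm b_j)$ and $0$ elsewhere. It has the same row and column sums as $P$, and
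\begin{equation}\label{eq:dexp}
 Q(P)=Q(P_0)+2\sum_{x,y}V(x,y)(P-P_0)(x,y)+Q(P-P_0),
\end{equation}
where
\[
 V(x,y)=\frac12\sum_{j=1}^m\bigl[\phi_{t_1}(x-a_j)+\phi_{t_1}(x+a_j)\bigr]\bigl[\phi_{t_2}(y-b_j)+\phi_{t_2}(y+b_j)\bigr].
\]
We show that each bad value adds at least $6$ to the linear term, and saves at most $3$ in the quadratic term relative to $P_*$.

\smallskip\noindent\textbf{Step I: the linear term.}
The function $V$ is even in each variable, and $P-P_0$ has zero marginals. Summation by parts in $|x|$ and $|y|$ gives
\[
 \sum_{x,y}V(x,y)(P-P_0)(x,y)=\sum_{u,v=1}^{m-1}M(u,v)N(u,v).
\]
Here $N(u,v)$ is the sum of $P-P_0$ over $\{|x|>u,\ |y|>v\}$, and $M(u,v)$ is the increment of $V$ over $[u-\frac12,u+\frac12]\times[v-\frac12,v+\frac12]$. By \eqref{eq:second},
\[
 M(u,v)=\frac12\sum_{j=1}^m\Bigl(\sum_{n\in\Z:\,|n-a_j|<u}g_{t_1}(n)\Bigr)\Bigl(\sum_{n\in\Z:\,|n-b_j|<v}g_{t_2}(n)\Bigr)\ge0 .
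\]
We have $g_t(0)\ge2$ and $g_t(1)\ge1$. When $v=m-u$, the product for $j=u$ is at least $3\cdot1$, and that for $j=u+1$ is at least $1\cdot3$. So $M(u,m-u)\ge3$.

The set $\{|x|>u,\ |y|>v\}$ has $P_0$-mass $2\max\{m-u-v,0\}$. Its $P$-mass is at least as large, by inclusion--exclusion. Hence $N\ge0$. If $N(u,m-u)=0$, then the $2u$ points of $P$ with $|y|>m-u$ are the $2u$ points with $|x|<u$, so $u$ is good. Thus the integer $N(u,m-u)$ is positive for bad $u$, and
\begin{equation}\label{eq:gain}
 2\sum_{x,y}V(x,y)(P-P_0)(x,y)\ge6L .
\end{equation}
For $P=P_\eps$ the left side is zero, because $N=0$.

\smallskip\noindent\textbf{Step II: the quadratic term as a sum over boxes.}
Let $\theta:\G\to\R$ have sum zero. Put $f(x)=\sum_{x'}\sgn(x-x')\theta(x')$, and $H(n)=\sum_{x<n}\theta(x)$ for $n\in\Z$. Then $H(n)=0$ for $|n|\ge m$, and
\[
 \theta(x)=H(x+\tfrac12)-H(x-\tfrac12),\qquad f(x)=H(x+\tfrac12)+H(x-\tfrac12).
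\]
The two expressions for $g_t$ in \eqref{eq:second} give
\[
 -\sum_{x,x'}\phi_t(x-x')\theta(x)\theta(x')=\sum_{n,n'}g_t(n-n')H(n)H(n')=\|f\|_t^2 .
\]
Matrices with zero marginals are spanned by tensor products of such $\theta$. Polarizing and taking tensor products, we obtain
\[
 Q(P-P_0)=\sum_{x,y,x',y'}t_1^{|x-x'|}t_2^{|y-y'|}F(x,y)F(x',y'),
\]
where
\[
 F(x,y):=\sum_{x',y'}\sgn(x-x')\sgn(y-y')(P-P_0)(x',y').
\]
Write $F(I\times J)$ for the sum of $F$ over $I\times J$. Tensor products of positive semidefinite forms are positive semidefinite, so Lemma \ref{lem:interval} gives
\begin{equation}\label{eq:boxes}
 Q(P-P_0)\ge\sum_{I,J}w_{t_1}(I)\,w_{t_2}(J)\,F(I\times J)^2,
\end{equation}
with equality if $F$ is even in each variable.

Let $F_\eps$ and $F_*$ correspond to $P_\eps$ and $P_*$. Since $P_\eps-P_0=\frac12\sum_j\eps_j(\delta_{a_j}-\delta_{-a_j})\otimes(\delta_{b_j}-\delta_{-b_j})$,
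\begin{equation}\label{eq:Feps}
 F_\eps(x,y)=\frac12\sum_{j=1}^m\eps_j\,n_{a_j}(x)\,n_{b_j}(y),\qquad
 n_a(x):=2\cdot\mathbf 1_{\{|x|<a\}}+\mathbf 1_{\{|x|=a\}} .
\end{equation}
This is even in each variable. Its value at $(a_i,b_l)$ is $0$ for $l<i$, is $\eps_i/2$ for $l=i$, and is $\sum_{j=i}^{l-1}(\eps_j+\eps_{j+1})$ for $l>i$. For alternating signs, therefore,
\begin{equation}\label{eq:Fstar}
 F_*=\eps_j/2\ \text{ at the four points }(\pm a_j,\pm b_j),\qquad F_*=0\ \text{ off the diamond}.
\end{equation}

\smallskip\noindent\textbf{Step III: congruences.}
Call a box $I\times J$ \emph{exceptional} if $I=C_u$ or $J=C_{m-u}$ for some bad $u$. We claim that every other box satisfies
\begin{equation}\label{eq:compare}
 |F(I\times J)|\ge|F_*(I\times J)| .
\end{equation}
The sum $\sum_{x',y'}\sgn(x-x')\sgn(y-y')P(x',y')$ has $2m-2+P(x,y)$ nonzero terms, each equal to $\pm1$. Hence $F-F_*$ is integer valued, and
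\begin{equation}\label{eq:parity}
 F-F_*\equiv P-P_*\pmod2 .
\end{equation}
There are three cases.
\begin{itemize}
\item \emph{Both intervals are one-sided.} By \eqref{eq:Fstar}, $F_*(I\times J)$ is half a sum of consecutive alternating signs, so it lies in $\{0,\pm\frac12\}$. Adding an integer cannot reduce its absolute value.

\item \emph{Exactly one is centered}, say $I=C_u$ with $u$ good. Now $F_*(I\times J)\in\{0,\pm1\}$. Both $P$ and $P_*$ have $\#\{y\in J:|y|>m-u\}$ points in the box. By \eqref{eq:parity}, the two box sums have the same parity, which gives \eqref{eq:compare}.

\item \emph{$I=C_u$ and $J=C_v$, with $u$ and $m-v$ good.} By \eqref{eq:Fstar}, $F_*(I\times J)=0$ unless $u+v-m$ is positive and odd, when it is $\pm2$. Assume the latter. Let $T_u(x)=\sum_{x'\in C_u}\sgn(x-x')$, which equals $2x$ for $|x|<u$ and $2u\sgn x$ otherwise. Since $T_u$ is an odd function, $P_0$ contributes nothing, and
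\[
 F(C_u\times C_v)=\sum_{P(x,y)=1}T_u(x)T_v(y).
\]
The $2(m-u)$ points with $|x|>u$ have $|y|<m-u<v$. Each contributes $2u$ times an odd integer, so their total is divisible by $4$. The same holds for the $2(m-v)$ points with $|y|>v$. Each of the remaining $2(u+v-m)$ points contributes $(2x)(2y)\equiv2x+2y-1\pmod4$, because $2x$ and $2y$ are odd integers. Their coordinates fill the symmetric sets $\{m-v<|x|<u\}$ and $\{m-u<|y|<v\}$, and so sum to zero. Thus $F(C_u\times C_v)\equiv-2(u+v-m)\equiv2\pmod4$, which gives \eqref{eq:compare}.
\end{itemize}

\smallskip\noindent\textbf{Step IV: the exceptional boxes.}
Let $1\le u<m$ and $\chi(y)=F_*(C_u\times\{y\})$. By \eqref{eq:Fstar}, $\chi$ is even and is the sum of two alternating strings of $\pm1$, each of length $u$. The squared $\|\cdot\|_{t_2}$-seminorm of one string is
\[
 u+2\sum_{n=1}^{u-1}(u-n)(-t_2)^n\le u,
\]
since the sum alternates, starts with a nonpositive term, and has terms of nonincreasing size. So $\|\chi\|_{t_2}^2\le4u$. As $\chi$ is even, Lemma \ref{lem:interval} gives
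\[
 w_{t_1}(C_u)\sum_Jw_{t_2}(J)F_*(C_u\times J)^2=t_1^u(1-t_1)\|\chi\|_{t_2}^2
 \le4\Bigl(\frac u{u+1}\Bigr)^{u+1}<\frac4e .
\]
The same bound holds for the boxes $I\times C_{m-u}$. In total, the exceptional boxes contribute at most $8L/e\le3L$ to the right side of \eqref{eq:boxes} for $F_*$. With \eqref{eq:compare}, this gives $Q(P-P_0)\ge Q(P_*-P_0)-3L$. By \eqref{eq:dexp} and \eqref{eq:gain},
\[
 Q(P)\ge Q(P_*)+3L .
\]
So both finite diamond permutations minimize $Q$, and every minimizer is some $P_\eps$.

\smallskip\noindent\textbf{Step V: equality.}
For $P_\eps$ no box is exceptional, and \eqref{eq:boxes} is an equality. Thus $P_\eps$ is a minimizer exactly when \eqref{eq:compare} is an equality for every box of positive weight.

If $t_1,t_2<1$, the singleton $(a_j,b_{j+1})$ forces $\eps_j+\eps_{j+1}=0$.

If $t_1=1>t_2$, the boxes $\G\times\{b_j\}$ force $s_j:=F_\eps(\G\times\{b_j\})=\pm1$. Since $\sum_xn_a(x)=4a$, \eqref{eq:Feps} gives $s_j=4\sum_{i<j}\eps_ia_i+2\eps_ja_j$. If $\eps_j=\eps_{j+1}$, then $|s_{j+1}-s_j|=2a_j+2a_{j+1}=4j>2$, which is impossible. The case $t_2=1>t_1$ follows by transposition. This proves (i).

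If $t_1=t_2=1$, only the box $\G^2$ has positive weight. We have
\[
 F_\eps(\G^2)=2\sum_j\eps_j(2j-1)(2m-2j+1),
\]
while $|F_*(\G^2)|$ is $0$ for even $m$ and $2$ for odd $m$. The sum over $j$ has the parity of $m$, so the minimizers are given by \eqref{eq:partition}.

It remains to decide when \eqref{eq:partition} has a nonalternating solution. It has none for $m=1,2$. For even $m\ge4$, all $2^{m/2}$ sequences with $\eps_{m+1-j}=-\eps_j$ are solutions. For $m\ge10$, note that the coefficient of $\eps_j$ is quadratic in $j$. The sets $\{1,5,7,9\}$ and $\{2,4,6,10\}$ form a Prouhet--Tarry--Escott pair: they have equal sizes, sums and sums of squares. Reversing these eight signs in an alternating sequence thus gives another solution, and it is not alternating.

For odd $m\le9$, the coefficients are $m^2-4i^2$ with $|i|\le(m-1)/2$. Fix the middle sign as $+1$, and let $c_i\in\{0,\pm1\}$ be the average of the signs at $\pm i$. Then \eqref{eq:partition} becomes
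\begin{align*}
 m=3:&\quad 5c_1\in\{-4,-5\},\\
 m=5:&\quad 21c_1+9c_2\in\{-12,-13\},\\
 m=7:&\quad 45c_1+33c_2+13c_3\in\{-24,-25\},\\
 m=9:&\quad 77c_1+65c_2+45c_3+17c_4\in\{-40,-41\}.
\end{align*}
In each case the only solution is $c_i=(-1)^i$. This is immediate for $m=3,5$. For $m=7$, use $|33c_2+13c_3|\in\{0,13,20,33,46\}$. For $m=9$, use $|77c_1+65c_2|\in\{0,12,65,77,142\}$ and $|45c_3+17c_4|\in\{0,17,28,45,62\}$. This proves (ii).\qed

\section{Conclusion}\label{sec:end}

The diamond property is now characterized in every dimension for convex QOT problems with continuous costs $h(|x-x'|,|y-y'|)$, for continuous product costs, and for powers of the Euclidean distance. The costs that have it in all dimensions at once are characterized as well, and the assignment problem of \cite{WZ2} is solved. One case is not settled here. For a general cost that is not PDI, in a fixed pair of dimensions, Theorems \ref{thm:main} and \ref{thm:whole} give only necessary conditions.

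\end{document}
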